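\documentclass{article}

\usepackage{amsthm, amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{specification}[theorem]{Specification}

\newcommand{\A}{\mathcal{A}}
\newcommand{\HA}{\mathcal{H}_{\mathcal{A}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Poll}{\textup{\texttt{Poll()}}}
\newcommand{\Signal}{\textup{\texttt{Signal()}}}
\newcommand{\True}{\textup{\textsf{true}}}
\newcommand{\False}{\textup{\textsf{false}}}

\begin{document}

\title{A Short Proof of the Separation Between the Cache-Coherent and
Distributed Shared Memory Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In the signaling problem, one process announces an event while other processes
poll for it, and neither the signaler nor the waiters are known in advance.
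Golab (PODC 2011) used this problem to separate the \emph{cache-coherent} (CC)
and \emph{distributed shared memory} (DSM) models. In the CC model a constant
number of \emph{remote memory references} (RMRs) per process is enough. In the
DSM model, the amortized RMR complexity of deterministic terminating algorithms
that use reads and writes grows without bound with the number of processes.

We give a short, self-contained proof of the DSM lower bound. It has a single
inductive step, with no case analysis, in which the sunflower lemma is applied
to entire solo runs. Changing the order of a few steps extends the proof to
algorithms that also use Compare-And-Swap or Load-Linked/Store-Conditional.
That extension previously relied on constant-RMR implementations of these
primitives from reads and writes.

\vspace{1mm}
\noindent
{\bf Categories and Subject Descriptors:} B.3.2 [Memory Structures];
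F.2.2 [Analysis of Algorithms and Problem Complexity].

\section{Introduction} \label{sec:intro}

On a cache-coherent machine, any number of processes can watch one flag
cheaply, because each keeps a copy in its cache. On a DSM machine the flag is
local to one process at most, and all the others pay for every look at it.
A waiter that wants to poll for free must watch its own memory module, and so
the signaler has to find out who is waiting.

Golab \cite{golab} proved that this cannot be done at constant amortized cost by
a deterministic terminating algorithm that uses reads and writes. His proof,
which is the only one we know of, has two parts. The first adapts a construction
of Kim and Anderson \cite{kim}. It advances the waiters one RMR at a time,
maintaining three regularity conditions and five numerical invariants. Each
round splits into an erasing case and a roll-forward case, and conflicts are
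resolved by two applications of Tur\'an's theorem. The second part shows that
many of the surviving waiters have stopped incurring RMRs, and then erases them
one by one as the signaler searches for them.

\paragraph{Summary of contributions}
We prove the same theorem with one invariant and one inductive step. The idea is
to look at a process's whole solo future instead of its next RMR. For each
process we list the variables it would access as a waiter \emph{and} those it
would access as the signaler, and we pass to processes whose lists form a
sunflower. These processes can communicate only through the core of the
sunflower. Hence each of them, as a waiter, must write to the core, or a signaler
would overlook it. The core is small, so many of these writes hit the same
variable, where the last one wipes out the others. The waiters whose writes were
lost have each paid an RMR and are no easier to find than before.

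There are no conflict graphs in this argument and no case distinction. Nobody is
erased while another process runs, and no second part is needed. The only
combinatorial tool is the elementary sunflower lemma, whose proof we include.
The same argument covers Compare-And-Swap (CAS) and
Load-Linked/Store-Conditional (LL/SC), for which \cite{golab} invokes the
simulations of \cite{ghhw, thesis}.

Golab's theorem does not say how the number of processes must depend on the
cost. Our shortest argument needs more processes than his does. A brief variant,
which has cases, recovers the rate implicit in his proof.

\paragraph{Road map}
Sections~\ref{sec:model}--\ref{sec:cc} contain the model, earlier work, the
problem, and its solution in the CC model. The new proof occupies
Section~\ref{sec:lb}. Section~\ref{sec:add}, which that proof does not use,
treats the dependence on the number of processes. Section~\ref{sec:conc}
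concludes.

\section{Model} \label{sec:model}

We work in the model of \cite{golab}.

\paragraph{Processes and steps}
There are $N$ asynchronous deterministic processes. In one step a process
applies an atomic primitive to one shared variable and computes locally. Neither
the number of variables nor their size is restricted. A process executes
procedure calls one at a time. It is \emph{idle} when it has no call pending, and
it may then begin a call or terminate. Terminating in the middle of a call is a
\emph{crash}. No crashes occur in this paper.

\paragraph{Histories}
A \emph{configuration} records the state of every process and the value of every
variable. A \emph{history} is a sequence of steps that can occur from the initial
configuration. Its \emph{participants} are the processes that take steps in it.
Suppose that a sequence of steps by $p$ can occur from some configuration. Then
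it can be \emph{replayed}, with the same responses, from any configuration that
agrees with the first on the state of $p$ and on the variables that the sequence
accesses.

\paragraph{Progress properties}
A history is \emph{fair} if each participant terminates or takes infinitely many
steps. An algorithm is \emph{terminating} if all calls return in all fair
histories without crashes. In such an algorithm, a process that runs alone while
all others are idle completes every call it makes. Indeed, the others may as well
have terminated, and then an endless call would give a fair history.

\paragraph{Remote Memory References}
In the DSM model each process $p$ has a \emph{module} $M_p$, which is a set of
variables, and the modules are pairwise disjoint. A step by $p$ is an RMR exactly
when it accesses a variable outside $M_p$. About the CC model we need only know
that a step costs at most one RMR, and that repeated reads of a variable by a
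process cost one RMR in all if nobody writes the variable in between.

\section{Related Work} \label{sec:rel}

Danek and Hadzilacos \cite{danek} separated the CC and DSM models in worst-case
RMR complexity, using group mutual exclusion. The signaling problem and the
amortized separation are due to Golab \cite{golab}. We reuse his observation that
a waiter who polls without RMRs will give a wrong answer unless the signaler
enters its module.

Hiding a process by overwriting what it wrote is the covering technique of Burns
and Lynch \cite{burns}. Building RMR lower bounds in rounds, from a shrinking set
of processes that are unaware of one another, is familiar from mutual exclusion
\cite{yang, kim, anderson}. In particular, letting the last writer of a contended
variable run to completion comes from \cite{kim, anderson} and is also used in
\cite{golab}. Hiding failed comparison operations behind a successful one appears
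in \cite{anderson}. The simulation of LL/SC by CAS on tagged values is folklore.

The sunflower lemma is due to Erd\H{o}s and Rado \cite{erdos}. Using the core of a
sunflower of memory locations as a bottleneck for information is a known method
in data structure lower bounds \cite{frandsen, rao}. Our contribution is to apply
it to the solo runs of waiters and signalers together, which reduces Golab's
proof to a single covering step.

\section{Problem specification} \label{sec:spec}

A solution to the \emph{signaling problem} with polling semantics \cite{golab}
gives every process two procedures, \Signal{} and \Poll{}. The second returns a
Boolean.

\begin{specification} \label{spec}
In every history:
\begin{itemize}
\item a call to \Poll{} may return \True{} only after a call to \Signal{} has begun;
\item a call to \Poll{} that begins after a call to \Signal{} has completed may not
return \False{}.
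\end{itemize}
\end{specification}

Roles are not assigned in advance: any process may turn out to be a waiter or the
signaler. A waiter may terminate after any call, even if it has never received
\True{}.

\section{Upper bound for CC model} \label{sec:cc}

For completeness we recall the algorithm of \cite{golab}. There is one Boolean
variable, initially \False{}, which \Signal{} sets and \Poll{} reads. Each call
takes one step. With a single call to \Signal{} the variable is written once, so
each process incurs $O(1)$ RMRs in the CC model however often it polls.

\section{Lower bound for DSM model} \label{sec:lb}

\begin{definition}
For a terminating algorithm $\A$ that solves the signaling problem, let $\HA$ be
the set of its finite histories without crashes.
\end{definition}

Each such history extends, by fair scheduling, to one in which all participants
finish their calls and terminate. So it also belongs to the set called $\HA$ in
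\cite{golab}.

\begin{theorem}[{Golab \cite[Theorem 6.2]{golab}}] \label{thm:main}
For every $c \in \Z^+$ there is an $N_0$ with the following property. Let $\A$ be
a deterministic terminating algorithm that solves the signaling problem with
polling semantics for $N \geq N_0$ processes, using atomic reads and writes. Then
for some $k \in \Z^+$ there is a history in $\HA$ with $k$ participants and more
than $ck$ RMRs in the DSM model.
\end{theorem}

In \cite{golab} the requirement that $N$ be large appears in the proof rather than
in the statement. It is necessary, since a signaler can notify everybody with $N$
RMRs. Corollary~\ref{cor:cas} adds CAS and LL/SC.

\subsection{Overview of proof}

Fix $c$, and suppose for contradiction that $\A$ satisfies
\begin{equation} \label{eq:cost}
\text{every history in $\HA$ with at most $k$ participants has at most $ck$ RMRs}
\end{equation}
for all $k$. We maintain a large set of waiters, each of which has paid $t$ RMRs
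but has left traces only in a private set of variables. Each waiter can be
included in the history or left out, independently of the others.

\begin{definition} \label{def:hidden}
A set $P$ of processes is \emph{$t$-hidden} if there are pairwise disjoint sets of
variables $T_p \supseteq M_p$ $(p \in P)$, and histories $H_Q \in \HA$
$(Q \subseteq P)$ containing no call to \Signal{}, such that for every
$Q \subseteq P$:
\begin{enumerate}
\item Each process in $Q$ incurs at least $t$ RMRs in $H_Q$. At most $t$ other
processes participate, and these lie outside $P$ and are idle at the end.
\label{h:cost}
\item For each $p \in P \setminus Q$, the configurations after $H_Q$ and
$H_{Q \cup \{p\}}$ differ only in the state of $p$ and in variables of $T_p$.
\label{h:indep}
\end{enumerate}
\end{definition}

We write $H_p$ for $H_{\{p\}}$. The set of all processes is $0$-hidden: take
$T_p = M_p$ and let every $H_Q$ be empty. Lemma~\ref{lem:step} raises $t$ by one
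at the price of shrinking $P$, and a large $(c+1)$-hidden set
violates~\eqref{eq:cost}.

\subsection{Proof}

\begin{lemma}[Sunflower lemma \cite{erdos}] \label{lem:sun}
Let $\ell \geq 0$ and $m \geq 2$. Any list of at least $\ell!\,m^{\ell+1}$ sets of
size at most $\ell$, with repetitions allowed, has $m$ entries whose pairwise
intersections all equal one set, called the \emph{core}.
\end{lemma}

\begin{proof}
Use induction on $\ell$. Choose a maximal collection of pairwise disjoint entries.
If it has at least $m$ entries, as it does when $\ell = 0$, we are done. Otherwise
its union has at most $\ell(m-1)$ elements and meets each of the other entries, of
which there are at least $\ell!\,m^{\ell}(m-1)$. So some element lies in at least
$(\ell-1)!\,m^{\ell}$ entries. Delete it from these entries, apply the induction
hypothesis to them, and put it back.
\end{proof}

\begin{lemma} \label{lem:step}
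For all $t \geq 0$ and $n \geq 1$ there is a number $f(c,t,n)$, independent of $\A$
and $N$, such that the following holds under assumption~\eqref{eq:cost}. If there
is a $t$-hidden set of size at least $f(c,t,n)$, then there is a $(t+1)$-hidden set
of size $n$.
\end{lemma}

\begin{proof}
Put $b = c(t+1)$, $\ell = 4b+1$, $m = \ell(n+2)$ and $f(c,t,n) = \ell!\,m^{\ell+1}$.
Let $P$ be a $t$-hidden set of at least this size.

\medskip\noindent
\emph{Step 1: Two solo runs for each $p \in P$.}
After $H_p$, let $p$ run alone, finishing its pending call if it has one and then
calling \Poll{} another $b+1$ times. All other processes are idle and no signal has
begun, so all these calls return \False{}. This history has at most $t+1$
participants, and hence at most $b$ RMRs. Therefore one of the $b+1$ calls accesses
only $M_p$. Let $\pi_p$ be that call, and let $\alpha_p$ be the steps between $H_p$
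and $\pi_p$. Note that $p$ is idle after $H_p\,\alpha_p$.

After $H_\emptyset$, in which $p$ does not participate, let $p$ instead run alone
and complete a call to \Signal{}. Denote these steps by $\sigma_p$. They too include
at most $b$ RMRs.

Let $X_p$ be the set of variables outside $T_p$ that are accessed in $\alpha_p$ or
$\sigma_p$. Since $M_p \subseteq T_p$, we have $|X_p| \leq 2b$.

\medskip\noindent
\emph{Step 2: A sunflower.}
The sets
\[
F_p \;=\; \{p\} \,\cup\, X_p \,\cup\, \{ q \in P : X_p \cap T_q \neq \emptyset \}
\qquad (p \in P)
\]
have size at most $\ell$, because the $T_q$ are disjoint. By Lemma~\ref{lem:sun}, the
sets of some $m$ processes form a sunflower. Let $K$ be the set of variables in its
core, and let $S$ consist of those of the $m$ processes that are not in the core.
Then $|K| \leq \ell$ and $|S| \geq \ell(n+1)$.

For distinct $p,q \in S$ we have $X_p \cap X_q = K$. We also have
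$X_p \cap T_q = \emptyset$, since otherwise $q$ would lie in $F_p \cap F_q$, which is
the core. So with $U_p = T_p \cup (X_p \setminus K)$,
\begin{equation} \label{eq:disj}
\begin{gathered}
\text{the sets $K$ and $U_p$ $(p \in S)$ are pairwise disjoint,}\\
\text{and $\alpha_p$ and $\sigma_p$ access only $U_p \cup K$.}
\end{gathered}
\end{equation}

\medskip\noindent
\emph{Step 3: For every $p \in S$, some step of $\alpha_p$ changes the value of a
variable in $K$.}
Suppose this fails for $p$, and take $q \in S \setminus \{p\}$. The configurations
after $H_p\,\alpha_p$ and after $H_\emptyset$ differ only in the state of $p$ and in
$U_p$. By~\eqref{eq:disj}, $\sigma_q$ does not access $U_p$, so it can be replayed
after $H_p\,\alpha_p$. Since $M_p \subseteq U_p$, the call $\pi_p$ can be replayed
after that. In the history $H_p\,\alpha_p\,\sigma_q\,\pi_p$, a call to \Poll{} begins
after a call to \Signal{} has completed, and returns \False{}. This contradicts
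Specification~\ref{spec}.

\medskip\noindent
\emph{Step 4: One write hides the others.}
For $p \in S$ write $\alpha_p = \beta_p\, w_p\, \gamma_p$, where $w_p$ is the first step
that changes a variable in $K$. This step is a write, and it is an RMR because $K$ is
disjoint from $M_p$. By the pigeonhole principle, $n+1$ of the steps $w_p$ write the
same variable $v$. Let $r$ be one of the corresponding processes, and let $P'$ consist
of the other $n$. For $Q \subseteq P'$ define
\begin{equation} \label{eq:write}
H'_Q \;=\; H_{Q \cup \{r\}}\;\; \beta_Q\; \beta_r\;\; w_Q\; w_r\;\; \gamma_r ,
\end{equation}
where $\beta_Q$ and $w_Q$ are the concatenations of the $\beta_p$ and of the $w_p$ over
$p \in Q$, in a fixed order.

This is a history. By condition~\ref{h:indep} and~\eqref{eq:disj}, for each
$p \in Q \cup \{r\}$ the state of $p$ and the values in $U_p \cup K$ are the same after
$H_{Q \cup \{r\}}$ as after $H_p$. Each $\beta_p$ changes no variable outside $U_p$, so
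these runs can be replayed one after another. The writes to $v$ come next, and $w_r$
overwrites the others. The state of $r$ and the values in $U_r \cup K$ are now as they
are after $H_r\,\beta_r\,w_r$, so $\gamma_r$ can be replayed.

The histories $H'_Q$ contain no call to \Signal{}. Together with the sets $U_p$, they
show that $P'$ is $(t+1)$-hidden. For condition~\ref{h:cost}, each $p \in Q$ has
incurred the further RMR $w_p$. The other participants are $r$, which ends idle, and at
most $t$ idle processes outside $P$. For condition~\ref{h:indep}, consider adding a
process $p \in P' \setminus Q$ to $Q$. This alters the configuration after the prefix
$H_{Q \cup \{r\}}$ only in the state of $p$ and in $T_p \subseteq U_p$. In the rest
of~\eqref{eq:write} it inserts $\beta_p$, which changes no variable outside $U_p$, and
$w_p$, which is overwritten. All other steps after the prefix stay the same.
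\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n = n_{c+1} = c(c+1)+1$, let $n_t = f(c,t,n_{t+1})$ for $t = c, \ldots, 0$, and let
$N_0 = n_0$. Suppose that $N \geq N_0$ and that~\eqref{eq:cost} holds. Starting from the
$0$-hidden set of all processes, apply Lemma~\ref{lem:step} $c+1$ times to obtain a
$(c+1)$-hidden set $P$ of size $n$. The history $H_P$ has $k \leq n+c+1$ participants,
and its number of RMRs is at least
\[
(c+1)n \;>\; cn + c(c+1) \;\geq\; ck .
\]
This contradicts~\eqref{eq:cost}.
\end{proof}

Every history in the proof contains at most one call to \Signal{}, made by a process
that never polls. The theorem therefore holds even if there is only one signaler and it
must be distinct from the waiters. Also, \eqref{eq:cost} was used only for
$k \leq (c+1)^2+1$, so the $k$ in the theorem is bounded in terms of $c$ alone.

We turn to the other primitives. A CAS replaces the value of a variable if that value
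equals a given expected value, and otherwise fails and changes nothing. An LL reads a
variable. An SC by $p$ stores a value if $p$ has applied LL to the variable and there
has been no write or successful SC on it since the latest such LL. Otherwise it fails.

\begin{corollary}[{Golab \cite[Corollary 6.14]{golab}}] \label{cor:cas}
Theorem~\ref{thm:main} also holds for deterministic terminating algorithms that use
reads, writes, and either CAS or LL/SC.
\end{corollary}

(In \cite{golab}, termination is assumed in the proof of this corollary although the
statement does not mention it.)

\begin{proof}
Consider CAS first. Only Step~4 depends on the primitives. Take $m = \ell(2n+3)$, so that
$n+1$ of the steps $w_p$ apply the same primitive to the same variable $v$. If they are
writes, proceed as before. If they are CAS steps, then each succeeds in its solo run, so
each expects the value $x$ that $v$ holds after $H_\emptyset$. Moreover $w_r$ replaces
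$x$ by a different value. We let $r$ go first:
\begin{equation} \label{eq:cas}
H'_Q \;=\; H_{Q \cup \{r\}}\;\; \beta_Q\; \beta_r\;\; w_r\; \overline{w}_Q\;\; \gamma_r .
\end{equation}
In $\overline{w}_Q$ each $p \in Q$ applies the CAS of $w_p$, which now fails. It is still
an RMR, it changes no variable, and its response does not depend on $Q$. The verification
in Step~4 therefore goes through.

LL/SC reduces to CAS step for step. Store a tag beside each value, and let every write
and SC supply a fresh tag, made of the process's name and a private counter. An LL becomes
a read that remembers the tagged value. An SC becomes a CAS that expects the remembered
tagged value, or a read that reports failure if there was no LL. Each step accesses the
same variable as the step it replaces, so correctness, termination and RMR counts are
preserved.
\end{proof}

\section{Additional complexity bounds} \label{sec:add}

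The proof above has $n_t \leq n_{t+1}^{O(c^2)}$, so it gives an amortized lower bound of
$\Omega(\log\log N / \log\log\log N)$. No rate is stated in \cite{golab}, but the
construction there keeps $N^{1/3^t}$ processes after $t$ rounds, which corresponds to
$\Omega(\log\log N)$. We can recover that rate by advancing one access at a time, as
\cite{golab, kim} do.

\begin{theorem} \label{thm:rate}
Every deterministic terminating $N$-process algorithm for the signaling problem with
polling semantics that uses reads, writes, and either CAS or LL/SC has a history with
$k \geq 1$ participants and $\Omega(k \log\log N)$ RMRs in the DSM model.
\end{theorem}

\begin{proof}
As in Corollary~\ref{cor:cas}, it is enough to treat CAS. We show that
Lemma~\ref{lem:step} holds with $f(c,t,n) = \Theta((n+b)^4)$. In the proof of
Theorem~\ref{thm:main} we then have $b < n_{t+1}$ and $n_t = O(n_{t+1}^4)$, and so
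$\log\log N_0 = O(c)$.

Keep Step~1. Fix $s \in P$, and discard $s$ and the at most $2b$ processes $p$ with
$X_s \cap T_p \neq \emptyset$. For each remaining $p$, the run $\alpha_p$ accesses a
variable outside $T_p$. Otherwise, since $\sigma_s$ avoids $T_p$, we would obtain the
forbidden history $H_p\,\alpha_p\,\sigma_s\,\pi_p$ as in Step~3. This time split
$\alpha_p = \beta_p\,w_p\,\gamma_p$ at the first such access $w_p$, and let $v_p$ be its
variable.

Carry out Step~2 on the remaining processes with $\{v_p\}$ in place of $X_p$, with
$\ell = 3$ and with $m = 3(n+2b+2)$. This needs $6m^4$ processes. It yields a set $S$ of
at least $3(n+2b+1)$ processes for which $K$ and the sets
$U_p = T_p \cup (\{v_p\} \setminus K)$ are pairwise disjoint. Either $K$ is empty, or
$K = \{v\}$ and $v_p = v$ for all $p \in S$. Each $w_p$ is of one of three kinds: it
changes nothing in $K$, it is a write that changes $v$, or it is a CAS that changes $v$.
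Keep $n+2b+1$ processes whose steps are of the same kind.

For the first kind, let $P'$ be any $n$ of them, and let $H'_Q$ be $H_Q$ followed by the
runs $\beta_p\,w_p$ for $p \in Q$. Each run accesses only $U_p \cup K$, changes no variable
outside $U_p$, and ends with an RMR. So $P'$ is $(t+1)$-hidden with the sets $U_p$.

For the other two kinds, $U_p = T_p$. Choose one process $r$, discard the at most $2b$
processes $p$ with $X_r \cap T_p \neq \emptyset$, and let $P'$ consist of $n$ remaining
processes other than $r$. Define $H'_Q$ by~\eqref{eq:write} or~\eqref{eq:cas}, according to
the kind. The run $\gamma_r$ avoids $U_p$ for every $p \in P'$, so it can still be replayed.
The rest of the verification in Step~4 is unchanged.
\end{proof}

\section{Conclusion} \label{sec:conc}

Golab's lower bound follows from repeating one step. Among processes whose solo runs form
a sunflower, every waiter must announce itself in the core, and one waiter can cancel the
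announcements of many others. The proof also shows where two of the hypotheses enter.
Step~3 needs the signaler to be unknown in advance, so that it can be drawn from the same
sunflower as the waiters. Step~4 needs primitives whose effect can be cancelled, which is
true of writes and CAS but not of Fetch-And-Increment. Golab gives DSM algorithms with
constant amortized RMR complexity when either hypothesis is dropped
\cite[Section~7]{golab}.

\begin{thebibliography}{99}

\bibitem{anderson}
J.~H. Anderson and Y.-J. Kim.
An improved lower bound for the time complexity of mutual exclusion.
\emph{Distributed Computing}, 15(4):221--253, 2002.

\bibitem{burns}
J.~E. Burns and N.~A. Lynch.
Bounds on shared memory for mutual exclusion.
\emph{Information and Computation}, 107(2):171--184, 1993.

\bibitem{danek}
R.~Danek and V.~Hadzilacos.
Local-spin group mutual exclusion algorithms.
In \emph{Proc.\ DISC}, 2004.

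\bibitem{erdos}
P.~Erd\H{o}s and R.~Rado.
Intersection theorems for systems of sets.
\emph{J.\ London Math.\ Soc.}, 35:85--90, 1960.

\bibitem{frandsen}
G.~S. Frandsen, P.~B. Miltersen, and S.~Skyum.
Dynamic word problems.
\emph{J.\ ACM}, 44:257--271, 1997.

\bibitem{thesis}
W.~Golab.
\emph{Constant-RMR Implementations of CAS and Other Synchronization Primitives Using Read
and Write Operations}.
PhD thesis, University of Toronto, 2010.

\bibitem{golab}
W.~Golab.
A complexity separation between the cache-coherent and distributed shared memory models.
In \emph{Proc.\ PODC}, 2011. arXiv:1109.5153.

\bibitem{ghhw}
W.~Golab, V.~Hadzilacos, D.~Hendler, and P.~Woelfel.
Constant-RMR implementations of CAS and other synchronization primitives using read and
write operations.
In \emph{Proc.\ PODC}, 2007.

\bibitem{kim}
Y.-J. Kim and J.~H. Anderson.
A time complexity bound for adaptive mutual exclusion.
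In \emph{Proc.\ DISC}, LNCS 2180, 2001.

\bibitem{rao}
S.~Natarajan Ramamoorthy and A.~Rao.
Lower bounds on non-adaptive data structures maintaining sets of numbers, from sunflowers.
In \emph{Proc.\ CCC}, pages 27:1--27:16, 2018.

\bibitem{yang}
J.-H. Yang and J.~H. Anderson.
Time bounds for mutual exclusion and related problems.
In \emph{Proc.\ STOC}, 1994.

\end{thebibliography}

\end{document}
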